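\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\bz}{\mathbf z}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ny}{n\rightarrow\infty}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\begin{document}
\title[Crossing of regression quantiles]{Exact limit laws for the crossing of regression quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fitted regression quantile is monotone in its level at the average of the covariates, but it can decrease elsewhere. We determine asymptotically how often, where and over what range of levels it does so. The setting is a linear quantile model with a Lipschitz conditional density, a fixed number of covariates with a continuous positive density on a convex body, and levels bounded away from 0 and 1. At each fixed point other than the mean of the covariates, a positive fraction of the jumps go downward, and their total size has a positive limit. The region of monotonicity, magnified by $\sqrt n$ around the average, converges to a Poisson polytope. The largest distance between two crossing levels is asymptotically a constant multiple of $n^{-1}\log n$, with the constant given by a variational formula. These laws follow from a local limit theorem for the breakpoints of the regression quantile process.
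\end{abstract}
\maketitle

\section{Introduction}

\noindent
Whoever reports the value-at-risk at several levels expects the reported numbers to be ordered. If the loss depends on covariates and the numbers come from quantile regression, they need not be: the plane fitted at a higher level can pass below the plane fitted at a lower one. This \textit{quantile crossing} is a well known defect of the method, see \cite{Koenker2005}. Many remedies have been proposed; we refer to \cite{He1997}, \cite{Bondell2010}, \cite{CFG2010} and to the papers cited there. Our aim is to describe the phenomenon itself.

Let $(x_i,Y_i)\in\R^p\times\R$, $i=1,\ldots,n$, be independent and identically distributed. We write $x^*=(1,x^{\top})^{\top}$ and identify $b\in\R^{p+1}$ with the affine function $b(x)=x^{*\top}b$ and with its graph, called a plane. We suppose that the conditional $\alpha$-quantile of $Y_i$ given $x_i=x$ is an affine function $\beta_\alpha(x)$. This covers the linear model with i.i.d.\ errors as well as heteroscedastic models. The regression $\alpha$-quantile $\hb_\alpha$ of \cite{KB1978} minimizes
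\begin{equation}\label{RQ}
\sum_{i=1}^n\Big[\alpha\big(Y_i-b(x_i)\big)^++(1-\alpha)\big(Y_i-b(x_i)\big)^-\Big]
\end{equation}
over $b\in\R^{p+1}$. It is a step function of $\alpha$, which we take right-continuous. Its value
$$\bar B_n(\alpha)=\hb_\alpha(\bar x_n),\qquad \bar x_n=\frac1n\sum_{i=1}^nx_i,$$
is the \textit{averaged regression quantile} of \cite{JP2014}. Bassett and Koenker \cite{BK1982} proved that it is nondecreasing. Jure\v{c}kov\'a, Schindler and Picek \cite{JSP2017} proposed it as a tool of risk analysis and studied its finite-sample trajectories. They expressed $\bar B_n(\alpha)$ through the $p+1$ observations of the optimal base, and they compared it with a two-step version with respect to monotonicity and the number of breakpoints. Their paper is our starting point.

Much less is known about the trajectories away from $\bar x_n$, because the Gaussian limit of the process does not see the individual jumps. Neocleous and Portnoy \cite{NP2008} pointed out that monotonicity fails outside a shrinking neighborhood of $\bar x_n$. They showed that it is restored on a grid of levels whose mesh tends to zero slowly enough. Portnoy \cite{Portnoy1991} bounded the number of breakpoints by $\mathcal O_p(n\log n)$, and this is still the bound quoted in \cite{CFM2019}. At one fixed level, Knight \cite{Knight2008} found the limit law of the optimal base, and Goh and Knight \cite{GK2009} used Poisson processes to describe the increments over distances of order $1/n$. Crossing concerns about $n$ jumps at once, and its extent is decided by the rarest of them.

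We prove three limit laws. All of them are for fixed $p$, for levels in $A=[\varepsilon,1-\varepsilon]$ with fixed $\varepsilon\in(0,\frac12)$, and under the conditions \textbf{(A1)}--\textbf{(A3)} below, which ask for a continuous design on a convex body and a regular conditional density.
\begin{enumerate}
\item \textit{How often.} The number of breakpoints is asymptotically an explicit multiple of $n$. At every fixed $x\ne\E x_1$ a positive fraction of the jumps go downward, and the sum of their sizes does not tend to zero (Theorem \ref{ThmOften}).
\item \textit{Where.} The set of all $x$ at which $\hb_\alpha(x)$ is nondecreasing on $A$ is a polytope of size $n^{-1/2}$ around $\bar x_n$. After rescaling it converges in law to a cell of a Poisson hyperplane process (Theorem \ref{ThmWhere}).
\item \textit{Over what range.} The largest distance between two levels whose planes cross over the design region is $(1/I+o_p(1))\,n^{-1}\log n$, where $I$ is a large deviation rate. This is also the sharp threshold for the mesh of an equidistant grid without crossing (Theorem \ref{ThmRange}).
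\end{enumerate}

The common source is Theorem \ref{ThmLocal}, which gives the joint intensity of several breakpoints and of the observations near their planes. Its error is relative, so it applies to events of polynomially small probability. The summation over bases in its proof goes back to the finite-sample density in \cite{KB1978}. Portnoy \cite{Portnoy2012} combined that density with a local limit theorem to get a Gaussian approximation on a sparse grid of fixed levels. We follow this idea, but at the random levels where the process jumps.

\section{Behavior of $\hb_\alpha$ at its breakpoints}

We fix $p\ge1$ and impose the following conditions throughout.
\begin{description}
\item[(A1)] \textit{Design:} The law $P$ of $x_i$ has a density $g$ which is continuous and positive on a compact convex set $\X\subset\R^p$ and vanishes outside $\X$.
\item[(A2)] \textit{Smoothness:} The conditional distribution function $F(y|x)$ of $Y_i$ has a density $f(y|x)$ which is bounded and Lipschitz in $y$, uniformly in $x\in\X$.
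\item[(A3)] \textit{Linear quantiles:} $F(\beta_\alpha(x)|x)=\alpha$ for $\alpha\in A$ and $x\in\X$, and $f_\alpha(x)=f(\beta_\alpha(x)|x)$ is bounded away from zero on $A\times\X$.
\end{description}
It follows that $\frac{\partial}{\partial\alpha}\beta_\alpha(x)=1/f_\alpha(x)$ on $\X$. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $P$, and put
$$P_\alpha(dx)=f_\alpha(x)P(dx),\qquad H_\alpha=\int x^*x^{*\top}dP_\alpha,\qquad Q=\int x^*x^{*\top}dP.$$
For $\bz=(z_1,\ldots,z_p)\in\X^p$ let
$$\ell_{\bz}(x)=\det(z_1-x,\ldots,z_p-x).$$
This is an affine function vanishing at $z_1,\ldots,z_p$. We write $L=\log n$, and $\varphi_V$ is the density of $N(0,V)$. The symbols $C$ and $c_0$ stand for positive constants which may change from line to line. A quantity is called \textit{negligible} if it is $O(n^{-r})$ for every $r$.

By the subgradient condition, $b$ minimizes (\ref{RQ}) if and only if
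\begin{equation}\label{opt}
\sum_{Y_i<b(x_i)}x_i^*+\sum_{Y_i=b(x_i)}u_ix_i^*=n\alpha\,\bar x_n^*\qquad\mbox{for some } u_i\in[0,1].
\end{equation}
The first lemma is the usual description of a simplex pivot (cf.\ \cite{Koenker2005}), in the form that we need.

\begin{lemma}\label{LemPivot}
Let $n>p+1$. The following holds with probability 1. The minimizer of (\ref{RQ}) is unique and locally constant in $\alpha\in(0,1)$, except at finitely many breakpoints. At a breakpoint the minimizers form the segment from $\hb_{\alpha-}$ to $\hb_\alpha$. Its interior planes contain exactly the same $p$ observations, whose covariates $\bz$ we call the \emph{hinge}, and each endpoint contains one more. Moreover, $\bar B_n(\alpha)>\bar B_n(\alpha-)$ and
\begin{equation}\label{jump}
\hb_\alpha(x)-\hb_{\alpha-}(x)=\big(\bar B_n(\alpha)-\bar B_n(\alpha-)\big)\frac{\ell_\bz(x)}{\ell_\bz(\bar x_n)}.
\end{equation}
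The plane through the observations with covariates $z_0,z_1,\ldots,z_p$ equals $\hb_{\alpha-}$ for a breakpoint $\alpha$ with hinge $\bz$ if and only if it satisfies (\ref{opt}) with the weights
\begin{equation}\label{weights}
u_0=\one\{\ell_\bz(z_0)\ell_\bz(\bar x_n)>0\},\qquad u_1,\ldots,u_p\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
Almost surely no plane contains $p+2$ observations and any $p+1$ covariates are affinely independent. Also, for any $p$ or fewer disjoint nonempty index sets which do not exhaust the sample, the sums of $x_i-\bar x_n$ over these sets are almost surely linearly independent.

In (\ref{opt}) put $u_i=1$ below $b$ and $u_i=0$ above $b$. Then $\sum u_i(x_i-\bar x_n)=\sum(1-u_i)(x_i-\bar x_n)=0$ and $0<\sum u_i<n$. By the linear independence, at least $p$ of the $u_i$ lie in $(0,1)$. By complementary slackness, every minimizer at this level passes through the corresponding observations. Hence the minimizers form a point or a segment in a direction $\ell_\bz$, and $\ell_\bz(\bar x_n)\neq0$. Along this direction the criterion has a kink exactly where the plane meets another observation, which gives the description of the segment.

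The criterion equals $n\alpha(\bar Y_n-b(\bar x_n))+\sum(b(x_i)-Y_i)^+$. Therefore $b(\bar x_n)\le b'(\bar x_n)$ for any minimizers $b,b'$ at levels $\alpha<\alpha'$. Only finitely many planes contain $p+1$ observations, and limits of minimizers are minimizers. So there are finitely many segments, the solution is constant between them, and its left and right limits are the endpoints with the smaller and the larger value at $\bar x_n$. This proves (\ref{jump}). Finally, (\ref{opt}) with (\ref{weights}) is exactly the optimality condition for $b+t\,\mathrm{sign}(\ell_\bz(\bar x_n))\ell_\bz$ with small $t>0$.
\end{proof}

Let $M(b)=\int x^*F(b(x)|x)\,dP$. This is the gradient of a convex function, and $M(\beta_\alpha)=\alpha\mu^*$. Its derivative $M'(b)=\int f(b(x)|x)x^*x^{*\top}dP$ is Lipschitz and equals the positive definite matrix $H_\alpha$ at $\beta_\alpha$. Hence $M^{-1}$ is single-valued on a convex neighborhood of $\{\alpha\mu^*:\alpha\in A\}$ and has a bounded Lipschitz derivative there. Any map $T$ with such a derivative on a convex set satisfies, for bounded arguments,
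\begin{equation}\label{second}
\begin{split}
&\|T(s')-T(s)-T(t')+T(t)\|\\
&\qquad\le C\|s'-s-t'+t\|+C\|s-t\|\,\|t'-t\|.
\end{split}
\end{equation}
We shall apply this to $M^{-1}$ and to $F(\cdot|x)$.

\begin{lemma}\label{LemGood}
There is an event $\Omega_n$, whose complement has negligible probability, on which the following holds. We have $\|\bar x_n-\mu\|\le CL/\sqrt n$. Every band $\{|y-b(x)|\le t/n\}$ with $t\ge L^2$ contains at most $Ct$ observations. For all minimizers $b,b'$ at levels $\alpha\le\alpha'$ in $A$, with $m=n(\alpha'-\alpha)$,
\begin{align}
nM(b)&=n\alpha\mu^*+O(L\sqrt n),\label{good1}\\
n\big(M(b')-M(b)\big)&=m\mu^*+O(L\sqrt m+L^2),\label{good2}\\
n(b'-b)&=n(\beta_{\alpha'}-\beta_\alpha)+O(L\sqrt m+L^2).\label{good3}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the law of $(x_1,Y_1)$ and $\mathsf P_n$ the empirical measure. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL2005}. For a class of finite VC dimension it bounds the probability that $|\mathsf P_nB-\mathsf PB|>t\sqrt{\max(\mathsf P_nB,\mathsf PB)}$ for some member $B$ by $Cn^Ce^{-nt^2/4}$. Take $t=L/\sqrt n$ and the intersections of at most three half-spaces. Write each coordinate of $x$ as a constant plus an integral of indicators of half-spaces. Outside an event of negligible probability we get
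\begin{equation}\label{VC}
n\Big\|\int_Bx^*\,d(\mathsf P_n-\mathsf P)\Big\|\le C\big(L\sqrt{n\mathsf PB}+L^2\big)
\end{equation}
for all intersections $B$ of at most two half-spaces. This gives the first two assertions, and together with (\ref{opt}) it gives (\ref{good1}).

Put $\Delta=n\|b'-b\|$. Subtract the relations (\ref{opt}) for $b$ and $b'$, and apply (\ref{VC}) to the two wedges between these planes. We obtain
$$n\big(M(b')-M(b)\big)=m\bar x_n^*+O(L\sqrt\Delta+L^2).$$
The left side has norm at least $c_0\Delta$, because $M^{-1}$ is Lipschitz. Thus $\Delta\le C(m+L^2)$, and (\ref{good2}) follows. Then (\ref{second}) for $M^{-1}$ yields (\ref{good3}).
\end{proof}

We also need a local limit theorem for compound Poisson sums.

\begin{lemma}\label{LemLLT}
Let $\nu(dx)=m(1+\eta(x))P(dx)$, where $m\geq1$ and $|\eta|\le\eta_0\le\frac12$. Let $S$ be the sum of $x^*$ over the points of a Poisson process with intensity $\nu$. On $\{2,3,\ldots\}\times\R^p$ the law of $S$ has a density $q$ with respect to the product of the counting and Lebesgue measures, and
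$$\sup_s\big|q(s)-\varphi_{mQ}(s-\E S)\big|\le Cm^{-(p+1)/2}\big(m^{-1/2}+\eta_0\big).$$
\end{lemma}

\begin{proof}
For $\tau=(\tau_0,\tau')\in[-\pi,\pi]\times\R^p$ let $\hat\nu(\tau)=\int e^{i\tau(x)}d\nu$, and let $|\nu|=\nu(\X)$. The part of the law in question has the Fourier transform $e^{-|\nu|}(e^{\hat\nu}-1-\hat\nu)$.

For $\|\tau'\|>1$ we have $|\nu|-|\hat\nu|\ge c_0m$, because $\nu\ge mP/2$ and $P$ has a density. There the transform is at most $|\hat\nu|^2e^{-c_0m}$ in modulus, and $\int|\hat\nu|^2d\tau\le Cm^2$ by Plancherel's theorem.

For $\|\tau'\|\le1$ the transform equals $e^{\hat\nu-|\nu|}+O(me^{-m/2})$. Here $\mathrm{Re}\,\hat\nu-|\nu|\le-c_0m\|\tau\|^2$ and
$$\hat\nu-|\nu|=i\tau^\top\E S-\tfrac m2\tau^\top Q\tau+O\big(m\eta_0\|\tau\|^2+m\|\tau\|^3\big).$$
Hence $e^{\hat\nu-|\nu|}$ differs from the Gaussian characteristic function by at most $Cm(\eta_0\|\tau\|^2+\|\tau\|^3)e^{-c_0m\|\tau\|^2}$. Fourier inversion completes the proof.
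\end{proof}

Fix $\delta\in(0,\frac14)$ and put $W=n^\delta$. To a breakpoint $\alpha\in A$ we attach the \textit{mark} $\omega=(\alpha,z_0,\bz,\xi)$. Here $\bz$ is the hinge, $z_0$ is the covariate of the remaining observation on $b=\hb_{\alpha-}$, and
$$\xi=\big\{\big(x_i,\,n(Y_i-b(x_i))\big):\ 0<n|Y_i-b(x_i)|\le W\big\}$$
is the \textit{window} of the observations near $b$. All functions of marks are understood to be symmetric in $z_1,\ldots,z_p$. Let $\Pi_\alpha$ be the law of the Poisson process on $\X\times[-W,W]$ with intensity $P_\alpha(dx)\,dy$. For $c\in\R^p$ define the measures
\begin{align}
\pi_\alpha(d\bz)&=\frac{1}{p!\,\det H_\alpha}\prod_{i=1}^pP_\alpha(dz_i),\nonumber\\
\Gamma_c(d\omega)&=|\ell_\bz(c)\,\ell_\bz(z_0)|\;d\alpha\,P_\alpha(dz_0)\,\pi_\alpha(d\bz)\,\Pi_\alpha(d\xi).\label{Gamma}
\end{align}
Put $\zeta_n=\sqrt n(\bar x_n-\mu)$. The next theorem says that breakpoints which are not too close have the joint intensities of a Poisson process with intensity $n\Gamma_{\bar x_n}$.

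\begin{theorem}\label{ThmLocal}
Assume \textbf{(A1)}--\textbf{(A3)}, and fix $k\ge1$ and $R>0$. Let the measurable function $\Psi(\zeta,\omega_1,\ldots,\omega_k)\in[0,1]$ vanish unless $\|\zeta\|\le R$ and the $k$ levels are pairwise at least $n^{4\delta-1}$ apart. Then, summing over the ordered $k$-tuples of breakpoints in $A$,
\begin{equation}\label{local}
\begin{split}
&\E\sum\Psi(\zeta_n,\omega_1,\ldots,\omega_k)\\
&\qquad=(1+o(1))\,n^k\int\!\!\int\Psi(\zeta,\cdot)\,d\Gamma_{\mu+\zeta/\sqrt n}^{\otimes k}\ \varphi_\Sigma(\zeta)\,d\zeta+\epsilon_n
\end{split}
\end{equation}
as $\ny$, where $\epsilon_n$ is negligible. Both error terms are uniform in $\Psi$.
\end{theorem}

\begin{proof}
\textit{Truncation.} We may assume that $\alpha_1<\cdots<\alpha_k$. Let $b_j=\hb_{\alpha_j-}$. With the conventions $\alpha_0=0$, $\alpha_{k+1}=1$, $M(b_0)=0$ and $M(b_{k+1})=\mu^*$, put
$$m_j=n(\alpha_{j+1}-\alpha_j),\qquad d_j=n\big(M(b_{j+1})-M(b_j)\big)-m_j\mu^*,\qquad 0\le j\le k.$$
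Then $m_j\ge W^4$ for large $n$, $m_0,m_k\ge\varepsilon n$, and $\sum d_j=0$. There are at most $n^{p+1}$ breakpoints. By Lemma \ref{LemGood}, we therefore make a negligible error if we count only the tuples with
\begin{equation}\label{trunc}
\|d_j\|\le L^2\sqrt{m_j}\quad(0\le j\le k),\qquad \#\xi_j\le CW\quad(1\le j\le k).
\end{equation}

Consider any planes and separated levels that satisfy (\ref{trunc}). Then $b_j=\beta_{\alpha_j}+O(L^2/\sqrt n)$, and (\ref{second}) gives
$$n(b_{j+1}-b_j)=n(\beta_{\alpha_{j+1}}-\beta_{\alpha_j})+O(L^2\sqrt{m_j}),\qquad1\le j<k.$$
So the bands $|y-b_j(x)|\le W/n$ are disjoint and ordered over $\X$. In particular, no observation lies on two of the planes. The complement of the bands consists of $k+1$ layers, numbered $0,\ldots,k$ from below. Let $\nu_j$ be the $x$-marginal of $n\mathsf P$ restricted to layer $j$. By (\ref{second}) for $F(\cdot|x)$ and by the definition of $d_j$,
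\begin{equation}\label{nu}
\frac{d\nu_j}{dP}=m_j\big(1+O(L^2/\sqrt{m_j})\big),\qquad\int x^*d\nu_j=m_j\mu^*+d_j+O(W).
\end{equation}

\textit{An exact formula.} The sample is a Poisson process with intensity $n\mathsf P$, conditioned to have $n$ points. The condition has probability $p_n\sim(2\pi n)^{-1/2}$. We apply Mecke's formula \cite[Corollary 3.2.3]{SW2008} to the $k(p+1)$ observations on the planes. It replaces the sum over these points by an integral with respect to $(n\mathsf P)^{\otimes k(p+1)}$, while the remaining points form an independent Poisson process. Write $\ell_j=\ell_{\bz_j}$. Passing from the $p+1$ responses on the $j$-th plane to $b_j$ has the Jacobian $|\ell_j(z_{j0})|$.

Given the planes, the windows and the layers are independent. The law $\Pi^{b_j}$ of the $j$-th window is Poisson with intensity $f(b_j(x)+y/n\,|\,x)P(dx)\,dy$. The sum $s_j$ of $x^*$ over layer $j$ has the density $q_j$ of Lemma \ref{LemLLT}.

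Fix the observations in the bands. Let $(N_j,T_j)\in\mathbb Z\times\R^p$ be the sum of $x^*$ over all observations strictly below $b_j$. Write the sum over the whole sample as $(n,nc)$, with $c=\mu+\zeta/\sqrt n$. These $k+1$ sums are shifted partial sums of $s_0,\ldots,s_k$, so passing to them preserves the measure, and $d(nc)=n^{p/2}d\zeta$. By Lemma \ref{LemPivot}, the $j$-th plane belongs to a breakpoint $\alpha_j$ with hinge $\bz_j$ exactly when
$$T_j=N_jc-\sum_{i=0}^pu_{ji}(z_{ji}-c),\qquad n\alpha_j=N_j+\sum_{i=0}^pu_{ji},$$
where $u_{j0}=\one\{\ell_j(z_{j0})\ell_j(c)>0\}$ and $u_j=(u_{j1},\ldots,u_{jp})\in(0,1)^p$. For fixed $c$ and $N_j$ we have $dT_j=|\ell_j(c)|\,du_j$. Hence the truncated expectation equals
\begin{equation}\label{exact}
\begin{split}
\frac{n^{p/2}}{p_n}\int\Psi\prod_{j=0}^kq_j(s_j)\,d\zeta\prod_{j=1}^k\Big\{&\frac{n^{p+1}}{p!}\,|\ell_j(z_{j0})\ell_j(c)|\,db_j\,dN_j\,du_j\\
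&\times\Pi^{b_j}(d\xi_j)\prod_{i=0}^pf\big(b_j(z_{ji})|z_{ji}\big)P(dz_{ji})\Big\}.
\end{split}
\end{equation}
Here $dN_j$ is the counting measure and the integral is restricted by (\ref{trunc}). By (\ref{opt}), $s_j=m_jc^*+O(W)$, so each layer has at least two points.

\textit{Evaluation.} We have $f(b_j(x)+y/n\,|\,x)=f_{\alpha_j}(x)(1+O(L^2/\sqrt n))$ for $|y|\le W$, and $WL^2/\sqrt n\to0$. Up to a factor $1+o(1)$, we may thus replace the second line of (\ref{exact}) by $\Pi_{\alpha_j}(d\xi_j)\prod_iP_{\alpha_j}(dz_{ji})$. After this, the planes enter only through $\prod q_j(s_j)$ and the restriction (\ref{trunc}). We integrate them out in the variables $d_0,\ldots,d_{k-1}$. The Jacobian of this substitution is $\prod_jn^{p+1}\det M'(b_j)=(1+o(1))\prod_jn^{p+1}\det H_{\alpha_j}$.

By Lemma \ref{LemLLT}, (\ref{nu}) and $W/\sqrt{m_j}\le1/W$,
$$q_j(s_j)=\varphi_{m_jQ}\big(m_j(c^*-\mu^*)-d_j\big)+O\big(W^{-1}m_j^{-(p+1)/2}\big).$$
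The domain of integration has volume at most $L^C\prod_{j<k}m_j^{(p+1)/2}$. Since $m_k\ge\varepsilon n$, the remainders contribute $O(L^CW^{-1}n^{-(p+1)/2})$ to the integral of $\prod q_j(s_j)$. The integral of the Gaussian product over all $d_0,\ldots,d_{k-1}$ is a convolution. It equals
\begin{equation}\label{conv}
\varphi_{nQ}\big(n(c^*-\mu^*)\big)=(2\pi n)^{-1/2}n^{-p/2}\varphi_\Sigma(\zeta).
\end{equation}
Under the normalized Gaussian product, $d_j$ is centered with covariance at most $m_jQ$, so the restriction (\ref{trunc}) removes a negligible fraction of the mass. As $\varphi_\Sigma$ is bounded below on $\|\zeta\|\le R$, the integral of $\prod q_j(s_j)$ is $1+o(1)$ times (\ref{conv}).

What remains depends on $(N_j,u_j)$ only through $\alpha_j$. Since $N_j+u_{j1}$ has the Lebesgue measure as its image measure, the image of $dN_j\,du_j$ is $n\,d\alpha_j$. Collecting the factors, we obtain the integral in (\ref{local}) with the restriction $\#\xi_j\le CW$. For large $C$, removing this restriction makes a negligible error.
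\end{proof}

The first two moments give a law of large numbers which also covers rare marks.

\begin{lemma}\label{LemLLN}
Let $0\le\psi_n(c,\omega)\le1$. Suppose that $n\int\psi_n(c,\cdot)\,d\Gamma_c=(1+o(1))a_n$ uniformly in $\|c-\mu\|\le R/\sqrt n$, for every $R$, and that $a_nn^{-4(p+1)\delta}\to\infty$. Then $S_n=\sum_\omega\psi_n(\bar x_n,\omega)$ satisfies $S_n/a_n\to1$ in probability.
\end{lemma}

\begin{proof}
Consider the breakpoints within $n^{4\delta-1}$ of a given one. On $\Omega_n$, their planes lie in a band with at most $Cn^{4\delta}$ observations, so there are at most $Cn^{4(p+1)\delta}$ of them. Let $\chi=\one\{\|\zeta_n\|\le R\}$ and $\varrho=\lim\E\chi$. Theorem \ref{ThmLocal} with $k=1,2$ gives
$$\E\chi S_n=(\varrho+o(1))a_n,\qquad\E\chi S_n^2\le(\varrho+o(1))a_n^2+Cn^{4(p+1)\delta}a_n.$$
Thus $\E\chi(S_n/a_n-1)^2\to0$ for every $R$, and $\zeta_n$ is tight.
\end{proof}

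\section{Properties of the crossings}

Let $J_n$ be the number of breakpoints in $A$. Let $J_n^-(x)$ be the number of those at which $\hb_\alpha(x)$ jumps downward, and let $V_n^-(x)$ be the sum of the sizes of these downward jumps. Write $\|\ell\|_\alpha=\int|\ell|\,dP_\alpha$.

\begin{theorem}\label{ThmOften}
Under \textbf{(A1)}--\textbf{(A3)}, for every fixed $x\ne\mu$,
\begin{align}
n^{-1}J_n&\to\int_A\int|\ell_\bz(\mu)|\,\|\ell_\bz\|_\alpha\,\pi_\alpha(d\bz)\,d\alpha,\label{J}\\
n^{-1}J_n^-(x)&\to\int_A\int_{\ell_\bz(\mu)\ell_\bz(x)<0}|\ell_\bz(\mu)|\,\|\ell_\bz\|_\alpha\,\pi_\alpha(d\bz)\,d\alpha,\label{Jminus}\\
V_n^-(x)&\to\int_A\int\big(\ell_\bz(\mu)\ell_\bz(x)\big)^-\,\pi_\alpha(d\bz)\,d\alpha\label{V}
\end{align}
in probability as $\ny$. All three limits are positive.
\end{theorem}

\begin{proof}
The point $\mu$ is interior to $\X$. Hence the hinges whose hyperplane strictly separates $\mu$ from $x$ contain a nonempty open set, and the limits are positive.

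By (\ref{jump}), the jump at $x$ goes downward if and only if $\ell_\bz(\bar x_n)\ell_\bz(x)<0$. Lemma \ref{LemLLN} with a small $\delta$, applied to $\psi_n=1$ and to $\psi_n=\one\{\ell_\bz(c)\ell_\bz(x)<0\}$, gives (\ref{J}) and (\ref{Jminus}), because the integrals are continuous in $c$.

For (\ref{V}), let $\sigma=\mathrm{sign}\,\ell_\bz(c)$. Let $t\in(0,\infty]$ be the least positive number such that the plane $t\sigma\ell_\bz$ meets a point of $\xi$. On $\Omega_n$ every jump is $O(L^2/n)$, by (\ref{good3}) with $m=0$. By Lemma \ref{LemPivot} it therefore equals $t\sigma\ell_\bz/n$, with $c=\bar x_n$. Under $\Pi_\alpha$, the variable $t$ coincides with an exponential variable of rate $\|\ell_\bz\|_\alpha$, except with probability $e^{-c_0W}$. This is uniform in $\bz$ and $\alpha$, since the norms $\|\cdot\|_\alpha$ and $\sup_\X|\cdot|$ are uniformly equivalent on the affine functions. For the same reason $|\ell_\bz(x)|/\|\ell_\bz\|_\alpha\le C$. Consequently
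$$\int\min\{L^3,t|\ell_\bz(x)|\}\,d\Pi_\alpha=|\ell_\bz(x)|/\|\ell_\bz\|_\alpha+o(1).$$
Now apply Lemma \ref{LemLLN} to $\psi_n=\min\{1,L^{-3}t|\ell_\bz(x)|\}\one\{\ell_\bz(c)\ell_\bz(x)<0\}$, for which $S_n=nL^{-3}V_n^-(x)$ on $\Omega_n$ for large $n$.
\end{proof}

Thus $\hb_\alpha(x)$ converges uniformly to $\beta_\alpha(x)$, but for $x\in\X\setminus\{\mu\}$ its total variation is an inconsistent estimate of that of $\beta_\alpha(x)$. We now turn to the \textit{region of monotonicity}
$$K_n=\big\{x\in\R^p:\ \alpha\mapsto\hb_\alpha(x)\mbox{ is nondecreasing on }A\big\}.$$
Let $\nabla(\bz)$ be $(p-1)!$ times the $(p-1)$-dimensional volume of the simplex with vertices $z_1,\ldots,z_p$. For a unit vector $v$ put
\begin{equation}\label{kappa}
\kappa(v)=\int_A\frac{\int|v^\top(x-\mu)|\,P_\alpha(dx)}{p!\,\det H_\alpha}\int_{(\mu+v^\perp)^p}\nabla(\bz)^3\prod_{i=1}^pf_\alpha(z_i)g(z_i)\,d\bz\;d\alpha.
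\end{equation}
The inner integral is with respect to the Lebesgue measure of the hyperplane. For $p=1$ it means $f_\alpha(\mu)g(\mu)$. The function $\kappa$ is bounded and bounded away from zero. Let $dv$ be the surface measure on the unit sphere $\mathbb S^{p-1}$, which is the counting measure if $p=1$.

\begin{theorem}\label{ThmWhere}
Let $\{(v_j,r_j)\}$ be a Poisson process on $\mathbb S^{p-1}\times(0,\infty)$ with intensity $\kappa(v)\,r\,dr\,dv$, and let
$$K=\bigcap_j\{x\in\R^p:\ v_j^\top x\le r_j\}.$$
Under \textbf{(A1)}--\textbf{(A3)},
$$\Big(\sqrt n\,(K_n-\bar x_n),\ \sqrt n\,(\bar x_n-\mu)\Big)\stackrel{\mathcal D}{\rightarrow}(K,\zeta)\qquad\mbox{as }\ny,$$
where $\zeta\sim N(0,\Sigma)$ is independent of $K$. The set $K_n$ is bounded with probability tending to 1, and the sets converge in the Hausdorff metric.
\end{theorem}

\begin{proof}
Write the hyperplane through a hinge as $\{x:v^\top(x-c)=r/\sqrt n\}$ with $r>0$, where $c=\bar x_n$. Almost surely the endpoints of $A$ are not breakpoints. By (\ref{jump}), $\sqrt n(K_n-\bar x_n)$ is then the intersection of the half-spaces $\{v^\top x\le r\}$ over the breakpoints in $A$. We shall prove that the point process of the pairs $(v,r)$ converges on $\mathbb S^{p-1}\times[0,\infty)$ to the Poisson process, jointly with $\zeta_n$ and independently of it. This suffices. Indeed, $K$ is almost surely bounded and has the origin in its interior, and at such a configuration the intersection depends continuously on the points.

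Fix a Borel set $U\subset\mathbb S^{p-1}\times[0,r_0]$, and call a breakpoint \textit{central} if $(v,r)\in U$. Fix also a bounded Borel set $B\subset\R^p$ of positive measure whose boundary is a null set, and put $\chi=\one\{\zeta_n\in B\}$. Take $\delta<1/(4p^2)$.

\textit{The intensity.} For points on the hyperplane $E=\{x:v^\top(x-c)=t\}$, $t>0$, the Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW2008} reads
$$dz_1\cdots dz_p=\nabla(\bz)\,d_Ez_1\cdots d_Ez_p\,dt\,dv,$$
where $d_E$ is the Lebesgue measure of $E$. Moreover, $|\ell_\bz(x)|=\nabla(\bz)|v^\top(x-c)-t|$, and $nt\,dt=r\,dr$. We substitute this into (\ref{Gamma}). A hyperplane through $\mu$ meets the boundary of $\X$ in a null set of that hyperplane, so dominated convergence gives
$$n\Gamma_c(\mbox{central})\to\Lambda=\int_U\kappa(v)\,r\,dr\,dv\qquad\mbox{as }\ny,\ c\to\mu.$$
We also see that, on the central marks,
\begin{equation}\label{dom}
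n\Gamma_c(d\omega)\le C\,d\alpha\,dv\,dr\,d_Ez_1\cdots d_Ez_p\,P(dz_0)\,\Pi_\alpha(d\xi).
\end{equation}
Let $Z_k$ be the number of ordered $k$-tuples of central breakpoints whose levels are pairwise at least $n^{4\delta-1}$ apart. By (\ref{dom}), this separation removes only $o(1)$ from the product measure. Hence Theorem \ref{ThmLocal} gives
\begin{equation}\label{moments}
\E\chi Z_k\to\Pr(\zeta\in B)\,\Lambda^k.
\end{equation}

\textit{Absence of clusters.} Call a mark \textit{degenerate} if $|\ell_{\bz'}(c)|\le n^{-1/4}$ for some set $\bz'\ne\bz$ of $p$ covariates taken from $z_0$, $\bz$ and $\xi$. We claim that
\begin{equation}\label{degenerate}
n\Gamma_c(\mbox{central and degenerate})\le CW^pn^{-1/(4p)}\to0.
\end{equation}
List the points of $\bz'$ with those from the hinge first, and subtract $c$ from each. Then $|\ell_{\bz'}(c)|$ is the product of the distances of these vectors from the spans of their predecessors. One of the distances must be at most $n^{-1/(4p)}$. For a point outside the hinge this has probability $O(n^{-1/(4p)})$, because its density is bounded. At most $p-1$ points come from the hinge. Projection on $v^\perp$ does not increase their distances, and the projections have bounded densities in this $(p-1)$-dimensional space by (\ref{dom}). So the same bound holds for them. Summing over the choices of $\bz'$ by Mecke's formula gives the factor $CW^p$ and proves (\ref{degenerate}).

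Next, suppose that $\Omega_n$ occurs and that two central breakpoints $\alpha<\alpha'$ satisfy $n(\alpha'-\alpha)<n^{\delta/2}$. We show that both are degenerate for large $n$. By (\ref{good3}), all minimizers at these levels lie in both windows. If the hinges differ, each serves as $\bz'$ for the other.

If the hinges coincide, choose planes $b,b'$ interior to the two segments of minimizers. Then $b'-b$ is a positive multiple of $\ell(x)=r/\sqrt n-v^\top(x-c)$. Subtract the two relations (\ref{opt}) and take the scalar product with $\ell$. We get
$$\sum|\ell(x_i)|=n(\alpha'-\alpha)\,r/\sqrt n\le r_0n^{(\delta-1)/2},$$
where the sum is over the observations strictly between $b$ and $b'$. There is at least one such observation, since the first segment ends before $b'$. Its covariate $x_i$ and the points $c,z_1,\ldots,z_{p-1}$ all lie within $r_0n^{(\delta-1)/2}$ of one hyperplane. So $\bz'=(z_1,\ldots,z_{p-1},x_i)$ makes both marks degenerate.

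\textit{The Poisson limit.} Let $Z$ be the number of central breakpoints with no other central breakpoint at a distance less than $n^{4\delta-1}$. Put $(Z)_k=Z(Z-1)\cdots(Z-k+1)$, so that $(Z)_k\le Z_k$. On $\Omega_n$, a tuple counted by $Z_k-(Z)_k$ is of one of two kinds:
\begin{itemize}
\item It has a degenerate member.
\item It extends to a $(k+1)$-tuple of central breakpoints with all distances at least $n^{\delta/2-1}$ and one distance less than $n^{4\delta-1}$.
\end{itemize}
On $\{\chi=1\}$, the expected number of tuples of the first kind tends to zero, by Theorem \ref{ThmLocal} and (\ref{degenerate}). For the second kind it is $O(n^{4\delta-1})$, by (\ref{dom}) and Theorem \ref{ThmLocal} with $\delta/8$ in place of $\delta$. Thus (\ref{moments}) also holds for $(Z)_k$, and $\E\chi(Z_1-Z)\to0$.

By the method of moments, the number $Z_1$ of central breakpoints, conditioned on $\zeta_n\in B$, converges in law to a Poisson variable with mean $\Lambda$, and its mean converges to $\Lambda$. Convergence of the void probabilities and of the means for all $U$ implies convergence of the point processes \cite[Proposition 16.17]{Kallenberg2002}. The limit does not depend on $B$, which gives the independence.
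\end{proof}

It remains to find how far apart two crossing levels can be. Let $\X_0\subset\X$ be a compact set containing a point other than $\mu$. It may be a single point or the whole of $\X$. Put
$$D_n=\sup\big\{\alpha'-\alpha:\ \alpha<\alpha'\mbox{ in }A,\ \ \hb_{\alpha'}(x)<\hb_\alpha(x)\mbox{ for some }x\in\X_0\big\},$$
with $\sup\emptyset=0$. For affine functions $\theta$ and $\lambda$ define
\begin{align}
\Phi_{\alpha,\theta}(\lambda)&=\int\big[\theta^+(e^{\lambda}-1)+\theta^-(e^{-\lambda}-1)\big]\,dP_\alpha,\nonumber\\
I_\alpha(\theta)&=\sup_\lambda\big\{\lambda(\mu)-\Phi_{\alpha,\theta}(\lambda)\big\},\nonumber\\
I&=\inf\big\{I_\alpha(\theta):\ \alpha\in A,\ \min_{\X_0}\theta\le0\big\}.\label{rate}
\end{align}
The answer has the form of the Erd\H{o}s--R\'enyi law \cite{ER1970} for increments of partial sums.

\begin{theorem}\label{ThmRange}
Under \textbf{(A1)}--\textbf{(A3)} we have $0<I<\infty$, and
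$$\frac{nD_n}{\log n}\to\frac1I\qquad\mbox{in probability as }\ny.$$
Moreover, fix $a>0$ and consider the levels in $A$ which are multiples of $an^{-1}\log n$. The probability that $\hb_\alpha(x)$ is nondecreasing along this grid for all $x\in\X_0$ tends to 1 if $a>1/I$, and to 0 if $a<1/I$.
\end{theorem}

\begin{proof}
\textit{The rate function.} As a supremum of continuous functions, $I_\alpha(\theta)$ is lower semicontinuous in $(\alpha,\theta)$. The choice $\lambda=-\theta/\|\theta\|$ gives $\lambda(\mu)-\Phi_{\alpha,\theta}(\lambda)\ge c_0\|\theta\|-C$. Hence the infimum in (\ref{rate}) is attained. If $I_\alpha(\theta)=0$, then $\lambda=0$ is a maximizer, so that $H_\alpha\theta=\mu^*$. This means that $\theta=1/f_\alpha>0$ on $\X$. Therefore $I>0$.

If $\theta(\mu)\le0$, take $\lambda=s-t\theta$ and let $t\to\infty$ and then $s\to\infty$. This shows that $I_\alpha(\theta)=\infty$. If $\theta(\mu)>0$, then $\Phi_{\alpha,\theta}(\lambda)\ge c_0\int_Be^{\lambda(x)}dx-C$ for a small ball $B$ centered at $\mu$. Hence $\lambda(\mu)-\Phi_{\alpha,\theta}(\lambda)\to-\infty$ as $\|\lambda\|\to\infty$, locally uniformly in $(\alpha,\theta)$. So on $\{\theta(\mu)>0\}$ the function $I_\alpha(\theta)$ is finite and continuous, with locally bounded maximizers. In particular $I<\infty$.

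For a window $\xi$ and an affine function $\Theta$ with $|\Theta|\le W$ on $\X$, put
$$G_\xi(\Theta)=\sum_{(x,y)\in\xi}x^*\big(\one\{y<\Theta(x)\}-\one\{y<0\}\big).$$
Under $\Pi_\alpha$, for $m>0$,
\begin{equation}\label{mgf}
\E\exp\{\lambda^\top G_\xi(m\theta)\}=\exp\{m\Phi_{\alpha,\theta}(\lambda)\}.
\end{equation}
We show that, with probability tending to 1, $nD_n\le aL$ if $a>1/I$, and the grid has a crossing if $a<1/I$. All assertions follow from these two.

\textit{Upper bound.} Let $1/a<I'<I$. For every pair $(\alpha,\theta)$ admitted in (\ref{rate}) there is a $\lambda$ with $\|\lambda\|\le C$ and $\lambda(\mu)-\Phi_{\alpha,\theta}(\lambda)>I'$. For large $\|\theta\|$ we take $\lambda=-\theta/\|\theta\|$. The other pairs form a compact set, so finitely many $\lambda$ suffice for them. By (\ref{mgf}) and Markov's inequality, for any fixed $C_1$,
\begin{equation}\label{chernoff}
\Pi_\alpha\big\{\|G_\xi(\Theta)-m\mu^*\|\le C_1\big\}\le Ce^{-mI'}\qquad\mbox{if }\min_{\X_0}\Theta\le0.
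\end{equation}

Suppose that $\Omega_n$ occurs and that the levels $\alpha<\alpha'$ cross on $\X_0$, with $n(\alpha'-\alpha)>aL$. Put $m=\lceil n(\alpha'-\alpha)\rceil$ and $\Theta=n(\hb_{\alpha'}-\hb_\alpha)$. By (\ref{good3}), $m\le L^3$ and $\|\Theta\|\le CL^3$ for large $n$. The plane $\hb_\alpha$ is the left limit at the next breakpoint. Consider the mark of that breakpoint. The plane $\Theta$ passes through $p+1$ points among $(z_0,0),\ldots,(z_p,0)$ and the points of $\xi$ with $|y|\le CL^3$. Subtracting the relations (\ref{opt}) gives $G_\xi(\Theta)=m\mu^*+O(1)$.

Call a mark \textit{bad} if it admits an integer $m\in[aL,L^3]$ and a plane $\Theta$ with these properties and with $\min_{\X_0}\Theta\le0$. We sum over $m$ and, by Mecke's formula, over the points which determine $\Theta$. Removing these points changes $G_\xi$ by $O(1)$, so (\ref{chernoff}) gives
$$\Gamma_c(\mbox{bad})\le L^Cn^{-aI'}=o(1/n).$$
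By Theorem \ref{ThmLocal} with $k=1$ and the tightness of $\zeta_n$, there is no bad breakpoint with probability tending to 1.

\textit{Lower bound.} Let $a<1/I$ and $m=aL$. By continuity we can find $\theta$, a point $x_0\in\X_0$, a number $\gamma>0$ and a compact interval $A_0$ of positive length in the interior of $A$, such that
$$\theta(\mu)>0>\theta(x_0),\qquad aI_\alpha(\theta)\le1-2\gamma\quad\mbox{for }\alpha\in A_0.$$
Choose $\rho>0$ with $2\rho\|x_0^*\|<|\theta(x_0)|$. Let $\mathcal E$ be the set of windows such that
\begin{equation}\label{event}
h^\top G_\xi(mh)\ge c_1m\quad\mbox{and}\quad h^\top\big(G_\xi(m\theta+mh)-m\mu^*\big)\ge c_1m
\end{equation}
for all $h$ with $\|h\|=\rho$. The constant $c_1>0$ is chosen below.

For $\alpha\in A_0$ let $\lambda$ attain the supremum in $I_\alpha(\theta)$. Define $\widetilde\Pi_\alpha$ by the density $\exp\{\lambda^\top G_\xi(m\theta)-m\Phi_{\alpha,\theta}(\lambda)\}$ with respect to $\Pi_\alpha$. This is a Poisson law whose intensity is multiplied by $e^{\lambda(x)\,\mathrm{sign}\,\theta(x)}$ between the planes $0$ and $m\theta$. Its intensity thus lies between two positive multiples of $P(dx)\,dy$. The first order condition for $\lambda$ gives $\widetilde\E G_\xi(m\theta)=m\mu^*$. Hence both left sides in (\ref{event}) have expectation at least $c_0m\int h^2dP$, which is at least $2c_1m$ for a suitable $c_1$.

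By the uniform law of large numbers for half-spaces, $G_\xi(m\theta')-\widetilde\E G_\xi(m\theta')=o_p(m)$ under $\widetilde\Pi_\alpha$, uniformly in bounded $\theta'$ and in $\alpha\in A_0$. So, with $\widetilde\Pi_\alpha$-probability tending to 1, the window belongs to $\mathcal E$ and the density equals $\exp\{mI_\alpha(\theta)+o(m)\}$. Consequently
$$\Pi_\alpha(\mathcal E)\ge n^{-1+2\gamma-o(1)}\qquad\mbox{uniformly in }\alpha\in A_0.$$

Let $\psi_n$ be the indicator that $\xi\in\mathcal E$, that $\alpha\in A_0$, and that $\alpha$ is within $1/n$ of a grid point $\alpha^\circ$. Then $a_n=n\int\psi_n\,d\Gamma_\mu\ge n^\gamma$ for large $n$. Since $\psi_n$ does not depend on $(z_0,\bz)$, replacing $\mu$ by $c=\mu+O(n^{-1/2})$ changes the integral by a factor $1+o(1)$. Lemma \ref{LemLLN} with $4(p+1)\delta<\gamma$ shows that such a breakpoint exists with probability tending to 1.

Let $b=\hb_{\alpha-}$ be its plane, and suppose that $\Omega_n$ occurs. By (\ref{opt}), the subgradients of (\ref{RQ}) at $b+\Theta/n$ are $G_\xi(\Theta)+O(1)$ at the level $\alpha^\circ$, and $G_\xi(\Theta)-m\mu^*+O(1)$ at the level $\alpha^\circ+m/n$. By (\ref{event}), they point outward on the spheres $\|\Theta\|=m\rho$ and $\|\Theta-m\theta\|=m\rho$, respectively. By convexity, the minimizers lie inside these spheres. Therefore
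$$n\big(\hb_{\alpha^\circ+m/n}(x_0)-\hb_{\alpha^\circ}(x_0)\big)\le m\big(\theta(x_0)+2\rho\|x_0^*\|\big)<0,$$
and two neighboring levels of the grid cross at $x_0$.
\end{proof}

\begin{remark}
Take $\X_0=\X$ and consider the increasing rearrangement of $\hb_\alpha(x)$ over $A$, the remedy studied in \cite{CFG2010}. At an interior level $\alpha$ it lies between the extreme values of the original curve over the levels within $D_n+1/n$ of $\alpha$. By Theorem \ref{ThmRange} and (\ref{good3}), the rearrangement changes the curve by only $\mathcal O_p(n^{-1}\log^2n)$, uniformly in these $\alpha$ and in $x\in\X$. Yet by (\ref{V}) it removes an amount of variation which does not vanish, unless $x=\mu$.
\end{remark}

\section{Computation of the constants and illustrations}

Consider the linear model with i.i.d.\ errors, independent of the covariates, with distribution function $F$, and suppose that \textbf{(A1)}--\textbf{(A3)} hold. Then $f_\alpha$ does not depend on $x$, and
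$$\pi_\alpha=\frac{P^{\otimes p}}{p!\,f_\alpha\det\Sigma},\qquad\|\ell\|_\alpha=f_\alpha\int|\ell|\,dP.$$
The factor $f_\alpha$ cancels in (\ref{J}), (\ref{Jminus}) and (\ref{kappa}), and in (\ref{rate}) it is absorbed by the scale of $\theta$. Hence these limits do not depend on $F$. The limit (\ref{V}) depends on $F$ only through the factor $F^{-1}(1-\varepsilon)-F^{-1}(\varepsilon)$.

If $p=2$ and $P$ is invariant under rotations about $\mu$, then $\kappa$ is constant. The points $2r_jv_j$ then form a homogeneous Poisson process in the plane, and $K$ is the set of points at least as close to the origin as to any of them. In this case the limiting region of monotonicity is the \textit{typical Poisson--Voronoi cell}. In general, $K$ is a zero cell with distance exponent 2 in the sense of \cite{HS2007}.

Now let $p=1$, let $P$ be uniform on $[-1,1]$, and write $|A|=1-2\varepsilon$. Here $\ell_z(x)=z-x$, $\Sigma=\frac13$ and $\int|\ell_z|\,dP=(1+z^2)/2$. For $0<|x|\le1$, Theorem \ref{ThmOften} gives
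$$\frac{J_n}{n}\to\frac98|A|,\qquad\frac{J_n^-(x)}{J_n}\to\frac{x^2}3+\frac{x^4}6,\qquad\frac{V_n^-(x)}{F^{-1}(1-\varepsilon)-F^{-1}(\varepsilon)}\to\frac{|x|^3}4.$$
So on $A$ the averaged regression quantile has asymptotically one eighth more breakpoints than the two-step version of \cite{JSP2017}. At either end of the design interval, half of the jumps go downward.

In Theorem \ref{ThmWhere} we have $\kappa(\pm1)=\frac34|A|$. Hence $K=[-R_1,R_2]$, where $R_1,R_2$ are independent and $\Pr(R_i>r)=\exp(-3|A|r^2/8)$. At the population mean, the fitted curve is monotone with a nondegenerate limiting probability:
$$\Pr(\mu\in K_n)\to\E\exp(-3|A|\zeta^2/8)=\big(1+|A|/4\big)^{-1/2}.$$

Finally, we compute $I$ for $\X_0=[-1,1]$. We may take $f_\alpha=1$. Let $t_*>0$ minimize
$$\phi(t)=\int(1+x)e^{-tx}\,dP=\frac{\sinh t}{t^2}-\frac{e^{-t}}t,$$
and put $I_*=-\log\phi(t_*)>0$ and $\lambda(x)=I_*-t_*x$. Then $\int(1+x)e^{\lambda}x^*dP=\mu^*$. So $\lambda$ is the maximizer for $\theta=1+x$, and $I_\alpha(1+x)=I_*$.

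Up to a reflection, every competitor with a finite rate is a positive multiple of $x-x_0$ with $-1\le x_0<0$. For such $\theta$ we have $\theta^-(e^{-\lambda}-1)\le0$. The function $(1+x)(e^\lambda-1)$ has integral zero and changes sign once, from plus to minus, while $\theta^+(x)/(1+x)$ is nondecreasing. Hence also $\int\theta^+(e^\lambda-1)\,dP\le0$. Thus $I_\alpha(\theta)\ge\lambda(0)=I_*$, and $I=I_*$. Numerically $I_*\approx0.229$, so the critical mesh is approximately $4.36\,n^{-1}\log n$.

\section{Conclusion}

Under \textbf{(A1)}--\textbf{(A3)}, the monotonicity of the averaged regression quantile extends only to a random neighborhood of $\bar x_n$ of size $n^{-1/2}$. At any fixed point other than the mean, crossing occurs with probability tending to 1 although the model is correct, so crossing alone is no evidence against the model. Over the design region it involves only levels at distances up to $(1/I+o_p(1))\,n^{-1}\log n$. With i.i.d.\ errors, this threshold can be computed from the law of the covariates alone. Extreme levels, discrete or unbounded covariates, and a growing number of covariates are not covered by these results.

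\end{document}
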